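# THE MOVEMENT–SAMPLE FRONTIER OF POST-OPTIMIZATION AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor of an optimized model can buy more labeled queries, $n$, or steer its queries away from the baseline at a cost of $K$ nats of transcript KL. We determine this trade-off for squared error, bounded targets and Bernoulli labels, when the auditor knows the law of the optimizer. For every optimizer and every $(n,K)$, a convex program gives the minimax risk within a factor $e$, and iid queries come within that factor of all adaptive audits.

We then let the optimization KL $d$ tend to infinity, and afterwards the error $\epsilon$ to zero. In this limit we find the sharp constant for every sequence of optimizers, at all but countably many sample exponents. For fixed policies whose likelihood ratio $W$ has a limit law on the scale $\log W/d$, the frontier is $2\epsilon\sqrt K\approx\mathbb E_q\sqrt{(\log W-\log n)_+}$. For randomized training, with the target fixed before the seed, the frontier can be discontinuous. In a Gaussian model of GRPO with non-vanishing gradient noise, the auditor pays for all KL due to that noise until $\log n$ reaches the KL of the seed-averaged policy. Beyond that point no movement is needed.

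## 1 INTRODUCTION

Optimizing a model against a proxy score moves its outputs to regions that baseline data rarely reach. To estimate the resulting change in a costly target, an auditor must either wait for rare episodes or steer toward them. Anonymous (2027) proposed to price steering by the KL divergence $K$ between the audit transcript and $n$ iid baseline queries. This raises the question: *how much movement does an accurate audit with $n$ queries need?*

That paper gives two bounds. If half of the optimized policy lies in a region of baseline mass $e^{-r}$, then $K+\log n\gtrsim r$. If the log likelihood ratio concentrates at its mean $d$, then a block sampler attains error $\epsilon$ with movement of order $\epsilon^{-2}(d-\log n)$. The bounds differ by a factor of order $\epsilon^{-2}$ even for exact score tilts. Trained policies are also far from such tilts. In the same paper's experiments with Group Relative Policy Optimization (GRPO), an estimated 96.7–99.8% of the KL of score-matchable checkpoints is a residual off the tilt path. The bounds do not say whether an auditor has to pay for that residual.

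We close the gap for squared error, and we determine when KL caused by training noise must be paid for. For the second question we let the optimizer have a random seed. A target such as answer correctness is fixed before the seed is drawn, so it cannot be tailored to the accidents of one run. Apart from this and boundedness, we assume nothing about the target. A fixed policy is the case of a constant seed.

**Contributions.**

1. **A finite-budget law (§4.1).** For every optimizer, $n$ and $K$, we characterize the minimax squared error within a factor $e$, with no loss in either resource.
2. **The sharp frontier (§4.2).** In the limit $d\to\infty$, then $\epsilon\to0$, we identify the leading constant for arbitrary optimizers, outside a countable set of sample exponents. The auditor pays only for mass in rare regions that can be listed before training. It pays by sampling the cheapest policy that fixed targets cannot distinguish from that mass.
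3. **Explicit frontiers (§5–6).** For a fixed policy with a concentrated log ratio, one nat of log sample size is worth $1/(4\epsilon^2)$ nats of movement. For log-linear policies that depend smoothly on a Gaussian seed, the frontier can jump to zero. We compute it for GRPO with Gaussian policies and a linear proxy.

## 2 RELATED WORK

**Auditing and coverage.** The transcript-KL model, and the idea of hiding a few optimized episodes among many baseline ones, are due to Anonymous (2027). Chatterjee & Diaconis (2018) show that importance sampling needs about $e^d$ draws when the log ratio concentrates. This corresponds to the endpoint $K=0$ of the fixed-policy frontier. Fitas (2026) proves a minimax law for inspected candidates and purchased labels, and Li et al. (2026) design probes that complement offline logs. Their resources differ from transcript KL.

**Linear estimation and design.** Linear estimators are nearly minimax in Gaussian noise, for one functional (Donoho, 1994) and, up to logarithmic factors, for many (Juditsky & Nemirovski, 2018). Chen et al. (2020) study worst-case data with a random target population, which is the order of quantifiers we use. They approximate the best linear estimator by a semidefinite relaxation, and our program uses the same relaxation. Theorem 1 also optimizes the design, and it competes with all adaptive and nonlinear auditors. Sampling a stratum in inverse proportion to the square root of its unit cost is classical (Cochran, 1977). Here the strata and costs are not given, and the work lies in identifying them.

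**Tools.** Our lower bound starts from the van Trees inequality (Gill & Levit, 1995). Lemma C.1 adapts the argument of Arora et al. (2015) that many large eigenvalues force a small non-expanding set; see also O'Donnell & Witmer (2012). Lemma C.2 is a dense model theorem, proved by the method of Gowers (2010) and Reingold et al. (2008). Our blocks are a one-shot form of the common variables of Gács & Körner (1973).

## 3 AUDITING A RANDOMIZED OPTIMIZER

**Optimizer and target.** Episodes lie in a space $\Omega$ with baseline law $\mu$. An *optimizer* draws a seed $\xi\sim\pi$ and returns a policy $q_\xi$ with jointly measurable density $W(\xi,x)=dq_\xi/d\mu$. Both spaces are standard Borel. Put
$$M=\pi\otimes\mu,\qquad Q=W\cdot M,\qquad d=\mathbb E_\xi D(q_\xi\|\mu).$$
The *seed-averaged policy* $\bar q$ has density $\bar W=\mathbb E_\xi W$. A target is any measurable $m:\Omega\to[0,1]$ that does not depend on $\xi$. The estimand is $\mathbb E_{q_\xi}m$, the value of the policy actually trained. Integrals with no measure shown are against $M$, and $\log_+=\max\{\log,0\}$.

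**Audit resources.** The auditor knows $\mu$, $\pi$, $W$ and $\xi$. It makes $n$ adaptive, possibly randomized queries $X_i$ and receives conditionally independent labels $Y_i\sim\mathrm{Bernoulli}(m(X_i))$. Let $\mathbb P_{m,\xi}$ be the law of its query–label transcript, and let $\mathbb M_m$ be that of $n$ iid baseline queries. Its *movement* is $\sup_m\mathbb E_\xi D(\mathbb P_{m,\xi}\|\mathbb M_m)$. Define
$$\mathcal R(n,K)=\inf_{\text{movement}\le K}\ \sup_m\ \mathbb E\big(\widehat R-\mathbb E_{q_\xi}m\big)^2,\qquad K^*(n,\epsilon)=\inf\{K\ge0:\mathcal R(n,K)\le\epsilon^2\}.$$
The expectation includes the seed. Anonymous (2027) also charges retained private state. Our results hold under that convention too, since the auditors we construct retain none.

**What fixed targets can see.** Let $\mathcal U$ be the set of measurable maps from $\Omega$ to the unit ball of a Euclidean space of any finite dimension. For $f\in L^1(M)$, write
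$$f_\xi[u]=\int f(\xi,x)u(x)\,\mu(dx),\qquad \|f\|_*=\sup_{u\in\mathcal U}\big(\mathbb E_\xi|f_\xi[u]|^2\big)^{1/2}.$$
For a constant seed this is the $L^1(\mu)$ norm. In general it can be much smaller, because $u$ is chosen before $\xi$. A *subpolicy* is a function $U\ge0$ with $U_\xi[1]\le1$ for almost every $\xi$.

**Asymptotic convention.** Asymptotic statements concern a sequence of optimizers with finite $d\to\infty$ and sample sizes with $\log n/d\to\lambda\in(0,\infty)$. The spaces may vary along the sequence. We write
$$K^*\simeq\frac{c\,d}{4\epsilon^2}\qquad\text{to mean}\qquad\lim_{\epsilon\downarrow0}\ \limsup_{d\to\infty}\Big|\frac{4\epsilon^2K^*(n,\epsilon)}d-c\Big|=0.$$
The asymptotic results also hold for the shift $\mathbb E_{q_\xi}m-\mathbb E_\mu m$. Indeed, $n$ further baseline queries cost no movement, leave $\lambda$ unchanged, and estimate $\mathbb E_\mu m$ with vanishing error.

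## 4 THE FRONTIER

### 4.1 Finite Budgets

A *design* is a function $\rho\ge0$ with $\rho_\xi[1]=1$ and $n\int\rho\log\rho\le K$. For $0<s\le1$, put
$$\Psi_s(n,K)=\inf_{\rho,\ v\in L^1(M)}\Big\{s^2\|W-v\|_*^2+\frac1n\int\frac{v^2}{\rho}\Big\},\tag{1}$$
where $\rho$ ranges over designs and $0/0=0$. The program is jointly convex.

**Theorem 1 (Finite-budget law).** *For every optimizer, every $n\ge1$, every $K\in[0,\infty)$ and every $s\in(0,1]$,*
$$\tfrac14e^{-s^2}\,\Psi_s(n,K)\ \le\ \mathcal R(n,K)\ \le\ \tfrac14\Psi_1(n,K).$$
*The upper bound is attained by iid queries from $\rho(\xi,\cdot)\mu$ and the estimator*
$$\widehat R=\frac12+\frac1{n}\sum_{i=1}^n\frac{v(\xi,X_i)}{\rho(\xi,X_i)}\Big(Y_i-\frac12\Big).\tag{2}$$

Taking $s=1$ shows that adaptivity, dependence between queries and nonlinear estimation together gain at most a factor $e$. Small $s$ will give the sharp constant.

### 4.2 The Sharp Constant

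The weights $v$ in (1) may be signed and very large. We now show that, at leading order, their effect is described by two operations on the policy itself.

For real $N\ge1$, an *$N$-block* is a set
$$B=\{(\xi,x):x\in A_{i(\xi)}\},$$
where $A_1,\dots,A_k\subset\Omega$ are disjoint, each has $\mu(A_i)\le1/N$, and $i(\cdot)$ is measurable. Thus the rare regions are listed before training, and the seed selects one of them.

**Definition 1 (Imitation cost).** *Let $\Gamma_\delta(N)$ be the infimum of*
$$\int\widetilde W\sqrt{\log_+(\widetilde W/N)}$$
*over measurable sets $H$ of seed–episode pairs and subpolicies $\widetilde W$ such that*

1. *$Q(B\setminus H)\le\delta$ for every $N$-block $B$;*
2. *$\|W\mathbf 1_H-\widetilde W\|_*\le\delta$.*

The first condition says that $H$ nearly contains every block. The second says that $\widetilde W$ imitates the optimizer's mass on $H$, as far as any fixed target can tell. Along a sequence of optimizers, set
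$$\gamma(\lambda)=\lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\ \frac{\Gamma_\delta(e^{\lambda d})}{\sqrt d}.\tag{3}$$
This function is nonincreasing with values in $[0,1]$, so it has at most countably many discontinuities.

**Theorem 2 (Movement–sample frontier).** *Take any sequence of optimizers with $d\to\infty$ and $\log n/d\to\lambda>0$. If $\gamma$ is continuous at $\lambda$, then*
$$\lim_{\epsilon\downarrow0}\ \limsup_{d\to\infty}\ \frac{4\epsilon^2K^*(n,\epsilon)}{d}=\gamma(\lambda)^2.\tag{4}$$
*The same holds with $\liminf$ in place of $\limsup$ in both (3) and (4).*

There is no tail, concentration, smoothness or independence assumption.

For the upper bound, we show that baseline queries alone estimate the contribution of $H^c$, even where $W$ is exponentially larger than $n$. Steered queries drawn from a reweighted $\widetilde W$ handle the rest. For the lower bound, any accurate auditor yields signed weights $v$ through Theorem 1. Queries in a block are expensive, which bounds the $L^1$ norm of $v$ there. A dense model argument then extracts from $|v|$ a nonnegative imitation that costs no more than the auditor paid.

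## 5 EXPLICIT FRONTIERS

Call an optimizer *$L$-smooth* if its seed is a standard Gaussian vector, of any finite dimension, and
$$\big\|\sqrt{W(\xi,\cdot)}-\sqrt{W(\xi',\cdot)}\big\|_{L^2(\mu)}\le\tfrac L2|\xi-\xi'|.$$
For regular families, this bounds the operator norm of the Fisher information about the seed by $L^2$. The trace is unrestricted, so the seed may account for almost all of $d$. A fixed policy is $0$-smooth.

Call a sequence of optimizers *boundedly log-linear* if
$$\log W(\xi,x)=d\,\langle a(\xi),\varphi(x)\rangle$$
for finite-dimensional maps whose norms $|a|$ and $|\varphi|$ are bounded in $Q$-probability. Their dimension may grow along the sequence.

Suppose that, under $Q$,
$$\big(\log W,\ \log\bar W\big)/d\ \Rightarrow\ (Z,\bar Z).\tag{5}$$
Every sequence has a subsequence on which (5) holds, and then $Z\ge\bar Z\ge0$ (Appendix A).

**Theorem 3 (Smooth optimizers).** *Assume (5), and let the optimizers be $L$-smooth with $L$ bounded along the sequence.*

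*(a) If $L\to0$, then*
$$K^*\simeq\frac d{4\epsilon^2}\Big(\mathbb E\sqrt{(\bar Z-\lambda)_+}\Big)^2.$$

*(b) If the sequence is boundedly log-linear and $\Pr(\bar Z=\lambda)=0$, then*
$$K^*\simeq\frac d{4\epsilon^2}\Big(\mathbb E\Big[\sqrt{(Z-\lambda)_+}\ \mathbf 1\{\bar Z>\lambda\}\Big]\Big)^2.$$

*(c) If $\lambda>\operatorname{ess\,sup}\bar Z$, then for each fixed $\epsilon>0$, eventually $K^*(n,\epsilon)=0$.*

In (b) the two likelihood ratios play different roles. The seed-averaged ratio decides whether an episode must be paid for. The ratio of the trained policy sets the price.

**Corollary 1 (Fixed policies).** *For any sequence of pairs $q\ll\mu$ with $d=D(q\|\mu)\to\infty$ and $\log W/d\Rightarrow Z$ under $q$,*
$$K^*\simeq\frac d{4\epsilon^2}\Big(\mathbb E\sqrt{(Z-\lambda)_+}\Big)^2.$$

This is Theorem 3(a) with $L=0$. It covers arbitrary prompt mixtures and individual checkpoints. When $Z=1$, as for the exponential-power tilts of Anonymous (2027), the frontier for $\lambda<1$ is
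$$4\epsilon^2K+\log n\approx d.$$
Their block sampler therefore has the right order in $\epsilon$. When $(Z-\lambda)_+$ is not constant, the constant in Corollary 1 is strictly below $\mathbb E(Z-\lambda)_+$. Our design achieves it by downweighting $q$ by roughly $\sqrt{\log(W/n)}$.

## 6 A SOLVABLE MODEL OF GRPO

Let $\mu=N(0,I_{p+1})$, let the policies be $N(\theta,I_{p+1})$, and let the proxy be the coordinate $x_0$. Start at $\theta=0$. Each step draws $G\ge2$ episodes $x^{(i)}$ and standardizes their scores to advantages with $\sum_iA_i=0$ and $\sum_iA_i^2=G$. It then updates
$$\theta\leftarrow\theta+\frac\alpha G\sum_{i=1}^GA_i\,(x^{(i)}-\theta).$$
This is GRPO (Shao et al., 2024) with one gradient step per group and no KL penalty.

After $J$ steps, each of the $p$ unrewarded coordinates has variance $\sigma^2=J\alpha^2/G$. The expected KL residual from the score-matched tilt is $\sigma^2p/2$.

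**Corollary 2 (GRPO frontier).** *In this model, suppose that $d\to\infty$, that the residual share $\sigma^2p/(2d)$ tends to $\omega\in(0,1)$, and that $\sigma\to\sigma_0<\infty$.*

*(a) If $\sigma_0=0$, then $K^*\simeq(1-\omega-\lambda)_+\,d/(4\epsilon^2)$.*

*(b) If $\sigma_0>0$, put*
$$\lambda_c=1-\omega\,\frac{\log(1+\sigma_0^2)}{\sigma_0^2}.$$
*For $\lambda<\lambda_c$, we have $K^*\simeq(1-\lambda)\,d/(4\epsilon^2)$. For $\lambda>\lambda_c$ and fixed $\epsilon$, eventually $K^*=0$.*

In both cases $\log W/d\to1$, and the residual shares may be equal. Yet in (a) the residual is free, and the frontier is that of the score-matched tilt. In (b) the residual is charged in full below $\lambda_c$, where $4\epsilon^2K^*/d$ drops from $1-\lambda_c>0$ to zero. So the leading-order law of the trained policy's log likelihood ratio does not determine its audit cost.

## 7 DISCUSSION AND LIMITATIONS

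**Practical implications.** For targets that may depend on the checkpoint, the relevant statistic is $\mathbb E_q\sqrt{\log_+(W/n)}$. It can be estimated from unlabeled policy samples. For targets fixed before training, the answer also depends on how the policy varies across seeds.

**Limitations.** We treat squared error over all bounded targets. Smaller target classes may be cheaper, and we do not derive constants for high-probability guarantees. The sharp results take $d\to\infty$ before $\epsilon\to0$, and the proofs give poor rates of convergence. Only Theorem 1 is a finite-budget statement. The auditor knows the optimizer's law, and its computation is not charged. The GRPO model is stylized, and we do not claim that residuals measured in language models consist of seed noise.

## A COMMON TOOLS

**Minimax theorem (Fan, 1953).** If $\mathcal J$ is a convex family of real-valued, lower semicontinuous, convex functions on a nonempty compact convex set $\mathcal C$, then $\min_{\mathcal C}\sup_{\mathcal J}=\sup_{\mathcal J}\min_{\mathcal C}$. We use it in the weak topology of $L^1$. There, closed convex uniformly integrable sets are compact by the Dunford–Pettis theorem.

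**Tests.** A *test* is a function $F(\xi,x)=\langle a(\xi),u(x)\rangle$ with $u\in\mathcal U$ and $|a|\le1$. Tests are closed under convex combinations (by direct sums) and under products (by tensor products). Indicators of rectangles are tests. So are indicators of blocks: take $a=e_{i(\xi)}$ and $u=\sum_ie_i\mathbf 1_{A_i}$. Moreover,
$$\sup_{F\text{ a test}}\int fF=\sup_{u\in\mathcal U}\mathbb E_\xi|f_\xi[u]|\le\|f\|_*.\tag{6}$$
A subpolicy satisfies $\|U\|_*^2\le\int U$.

**Likelihood ratios.** Since $y\log y\ge-1$ and $D(\bar q\|\mu)\le d$,
$$\mathbb E_Q\log_+W\le d+1,\qquad\mathbb E_Q\log_+\bar W\le d+1.\tag{7}$$
Also $Q(\bar W<e^{-y})\le e^{-y}$ and $Q(W<e^{-y}\bar W)\le e^{-y}$. These facts give the claims after (5). Taking $H$ to be everything and $\widetilde W=W$ gives $\Gamma_\delta(N)\le\sqrt{d+1}$.

## B PROOF OF THEOREM 1

**Upper bound.** The iid design has movement $n\int\rho\log\rho$. Given $\xi$, the estimator (2) has bias $\frac12(v-W)_\xi[2m-1]$ and variance at most $\frac1{4n}\int(v^2/\rho)\,d\mu$. Average over $\xi$.

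**Lower bound.** Fix an auditor with movement at most $K$ and worst-case risk $R$. We may assume $\widehat R\in[0,1]$. Fix $u\in\mathcal U$.

*Step 1: a prior.* The map $c\mapsto ce^{-c^2|u(x)|^2/2}$ is increasing on $[0,1]$. Hence there is a unique $c(x)\in(0,s]$ at which it equals $se^{-s^2/2}$. Put $w=cu$, draw $g\sim N(0,I)$, and use the target
$$m_g=\tfrac12\big(1+\sin\langle g,w\rangle\big).$$
Let $\psi(g)=2\mathbb E_{q_\xi}m_g-1$ and $b=W_\xi[u]$. Since $\mathbb E\cos\langle g,w\rangle=e^{-|w|^2/2}$,
$$\mathbb E_g\nabla\psi=se^{-s^2/2}\,b.$$

Consider the law, given $\xi$, of a uniformly chosen query under this prior. Data processing, superadditivity of KL against $\mu^n$, and convexity show that its expected KL from $\mu$ is at most $K/n$. Its density $\rho$ is therefore a design. Put $\Sigma=\int uu^\top\rho(\xi,\cdot)\,d\mu$.

*Step 2: van Trees.* Fix $\xi$. Write $\widetilde Y_i=2Y_i-1$ and $\phi_i=\langle g,w(X_i)\rangle$. Relative to a run with fair-coin labels, the whole run, including private randomness, has likelihood $\prod_i(1+\widetilde Y_i\sin\phi_i)$. The joint score in a direction $a$ is
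$$S_a=-\langle a,g\rangle+\sum_i\langle a,w(X_i)\rangle\frac{\widetilde Y_i\cos\phi_i}{1+\widetilde Y_i\sin\phi_i}.$$
Given $g$, the past and $X_i$, the last fraction has mean zero and variance at most one. Hence $\mathbb ES_a^2\le a^\top(I+ns^2\Sigma)a$.

The joint density is smooth and nonnegative in $g$, so its gradient vanishes at its zeros. Integration by parts in $g$ gives
$$\mathbb E\big[(2\widehat R-1-\psi)S_a\big]=\langle a,\mathbb E_g\nabla\psi\rangle.$$
Apply Cauchy–Schwarz with $a=(s^{-2}I+n\Sigma)^{-1}b$, and average over $\xi$. This yields
$$\mathbb E_\xi\langle a,b\rangle\le4e^{s^2}R.$$

*Step 3: weights for this $u$.* Put $v=n\rho\,\langle a,u\rangle$. Then $(W-v)_\xi[u]=s^{-2}a$, so
$$J_u(\rho,v):=s^2\,\mathbb E_\xi\big|(W-v)_\xi[u]\big|^2+\frac1n\int\frac{v^2}\rho=\mathbb E_\xi\langle a,b\rangle\le\min\{1,\,4e^{s^2}R\}.$$

*Step 4: one pair for all $u$.* Let $\mathcal C$ be the set of pairs $(\rho,v)$ with $\rho$ a design and $\int v^2/\rho\le n$. It is convex, and it is closed in $L^1(M)^2$ by Fatou's lemma. The entropy bound makes the designs uniformly integrable. The bound $\int_E|v|\le(n\int_E\rho)^{1/2}$ does the same for the weights. So $\mathcal C$ is weakly compact.

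Each $J_u$ is finite, convex and norm lower semicontinuous on $\mathcal C$, hence weakly lower semicontinuous. The family is convex, because
$$tJ_u+(1-t)J_{u'}=J_{\sqrt t\,u\,\oplus\sqrt{1-t}\,u'}.$$
Take the infimum over auditors in Step 3 and apply the minimax theorem. We obtain a pair with
$$s^2\|W-v\|_*^2+\frac1n\int\frac{v^2}\rho\le4e^{s^2}\mathcal R(n,K).\tag{8}$$
Since $v=0$ gives $\Psi_s\le1$, compactness also shows that the infimum in (1) is attained. ∎

## C PROOF OF THEOREM 2

### C.1 Mass that avoids all blocks

**Lemma C.1.** *For $a,\eta\in(0,1)$ there are $\delta>0$ and $C<\infty$, depending only on $a$ and $\eta$, with the following property. If $0\le U\le W$ and $\int_BU\le\delta$ for every $N$-block $B$, then some $v_0$ satisfies*
$$\|U-v_0\|_*\le a,\qquad\int v_0^2\le CNe^{\eta d}.$$

*Proof.* Set
$$b=\frac{a^2}9,\quad J=\Big\lceil\frac2{b\eta}\Big\rceil,\quad\beta=\frac bJ,\quad\alpha=\beta^J,\quad\tau=\frac{\alpha^4}4,\quad\delta=b\tau,\quad\Lambda=\frac{d+1}b.$$

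*Step 1: three deletions.* First set $U$ to zero where $W>e^\Lambda$. By (7), this removes mass at most $b$. For the truncated $U$, put $\bar U=\mathbb E_\xi U$ and $\nu=\bar U\mu$. Second, delete the episodes with $\bar U<b$, which removes mass at most $b$.

Call $A\subset\Omega$ *sticky* if $\mu(A)\le1/N$ and $\mathbb E_\xi U_\xi[\mathbf 1_A]^2>\tau\nu(A)$. Sticky sets have positive mass, so a maximal disjoint family of them is countable. Every finite subfamily satisfies
$$\tau\sum_i\nu(A_i)\le\mathbb E_\xi\sum_iU_\xi[\mathbf 1_{A_i}]^2\le\mathbb E_\xi\max_iU_\xi[\mathbf 1_{A_i}]\le\delta.$$
Delete the union of a maximal family, again of mass at most $b$. The remaining episodes contain no sticky set. The three deletions change $U$ by at most $\sqrt{3b}$ in $\|\cdot\|_*$.

*Step 2: an operator on each band.* Put $\kappa=(e^\Lambda/b)^{1/J}$. Split the remaining episodes into $J$ bands, on each of which $w\le\bar U\le\kappa w$ for some $w>0$. Fix a band $\Omega'$. Define $T:L^2(\Omega',\nu)\to L^2(\pi)$ by $Tf(\xi)=U_\xi[f\mathbf 1_{\Omega'}]$. The operator $P=T^*T$ has the symmetric kernel
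$$P(x,y)=\frac{\mathbb E_\xi[U(\xi,x)U(\xi,y)]}{\bar U(x)\bar U(y)}\in[0,\,e^\Lambda/w].$$
Its rows have $\nu$-integral at most one. Thus $0\preceq P\preceq I$, and $P$ contracts $L^1(\nu)$. Put $z=w/N$. Every $A\subset\Omega'$ with $\nu(A)\le z$ has $\mu(A)\le1/N$, and therefore $\langle\mathbf 1_A,P\mathbf 1_A\rangle\le\tau\nu(A)$.

*Step 3: spreading.* Let $f\ge0$ have support of $\nu$-mass at most $z$, and put $A_t=\{f>t\}$. The layer-cake formula gives
$$\langle f,Pf\rangle\le2\iint_{0<t<t'}\min\{\tau\nu(A_t),\nu(A_{t'})\}\,dt\,dt'\le2\sqrt\tau\,\|f\|_2^2=\alpha^2\|f\|_2^2.$$
Here we use the first entry of the minimum when $t'\le t/\sqrt\tau$, and the second otherwise. Split a general $f\ge0$ according to whether it exceeds $\|f\|_1/z$. The large part has support of mass at most $z$, so
$$\|Pf\|_2\le\alpha\|f\|_2+\|f\|_1/\sqrt z.$$
Iterate this $\ell=\lceil\Lambda/(2\log(1/\alpha))\rceil$ times, starting from $f=P(x,\cdot)$. This function has $\|f\|_1\le1$ and $\|f\|_2^2\le e^\Lambda/z$. We get $\|P^\ell f\|_2\le3/\sqrt z$. Squaring and integrating over $x$ gives $\operatorname{tr}P^{2\ell+2}\le9/z$.

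*Step 4: spectral truncation.* At most $9\beta^{-2\ell-2}N/w$ eigenvalues of $P$ exceed $\beta$. Let $f_i$ be corresponding orthonormal eigenfunctions, and define on this band
$$v_0(\xi,x)=\bar U(x)\sum_i(Tf_i)(\xi)\,f_i(x).$$
Applying the spectral decomposition to each coordinate of $u\in\mathcal U$ gives $\|(U-v_0)\mathbf 1_{\Omega'}\|_*^2\le\beta\nu(\Omega')$. The functions $Tf_i$ are orthogonal with norm at most one, so
$$\int v_0^2\,\mathbf 1_{\Omega'}\le9\kappa\beta^{-2\ell-2}N.$$

Now sum over the bands. The total error is at most $\sqrt{3b}+\sqrt{J\beta}\le a$. Finally, $\kappa\beta^{-2\ell-2}\le b^{-1}\beta^{-4}e^{2\Lambda/J}$ and $2\Lambda/J\le\eta(d+1)$. ∎

### C.2 From signed weights to an imitation

**Lemma C.2.** *For $\delta>0$ and $C<\infty$ there is $\alpha=\alpha(\delta,C)>0$ with the following property. Let $U$ be a subpolicy, let $\int|v|\le C$, and suppose $|\int(U-v)F|\le\alpha$ for every test $F$. Then some subpolicy $\widetilde W\le|v|$ satisfies $\|U-\widetilde W\|_*\le\delta$.*

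*Proof.* The set $\{w:0\le w\le|v|\}$ is convex and weakly compact. By the minimax theorem, it contains a $w$ with
$$\sup_F\int(U-w)F=\sup_F\Big(\int UF-\int|v|F_+\Big)\le\sup_F\int(U-v)F_+.$$
Choose a polynomial within $\delta^2/(8+8C)$ of $y_+$ on $[-1,1]$. Powers of tests are tests. So for small enough $\alpha$, depending only on this polynomial and $\delta$, the right side is at most $\delta^2/4$.

Taking $u\equiv1$ in (6) gives $\mathbb E_\xi(w_\xi[1]-1)_+\le\delta^2/4$. Hence the subpolicy $\widetilde W=w/\max\{1,w_\xi[1]\}$ satisfies $\mathbb E_\xi|(U-\widetilde W)_\xi[u]|\le\delta^2/2$ for all $u\in\mathcal U$. Since $|(U-\widetilde W)_\xi[u]|\le2$, the claim follows. ∎

### C.3 Lower bound

Fix $\delta,\eta,s\in(0,1)$ and put $N=e^{(\lambda+\eta)d}$. We show that for every $\epsilon$ below a threshold depending only on $(\delta,\eta,s)$, eventually
$$\Gamma_\delta(N)\le2e^{s^2/2}\epsilon\sqrt{K^*+1}+1.\tag{9}$$
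If $K^*\ge d/\epsilon^2$, this follows from $\Gamma_\delta\le\sqrt{d+1}$. Otherwise put $K=K^*+1$ and $\beta=2e^{s^2/2}\epsilon\le4\epsilon$. By (8) there are a design $\rho$ and weights $v$ with
$$\|W-v\|_*\le\beta/s,\qquad\frac1n\int\frac{v^2}\rho\le\beta^2.$$
Write $\phi(y)=y\log y-y+1\ge0$, so that $n\int\phi(\rho)\le K$.

*Step 1: the set $H$.* Start from $H=\varnothing$. As long as some $N$-block has $Q(B\setminus H)>\delta$, add it to $H$. This stops after $k\le1/\delta$ steps. Condition 1 of Definition 1 then holds, and $M(H)\le k/N$.

*Step 2: the weights on $H$ have bounded mass.* Apply the inequality $\rho y\le\phi(\rho)+e^y$ with $y=\eta d/2$. Eventually,
$$\frac{\eta d}2\,n\int_H\rho\le K+\frac{kne^{\eta d/2}}N\le\frac{2d}{\epsilon^2}.$$
By Cauchy–Schwarz,
$$\int_H|v|\le\beta\Big(n\int_H\rho\Big)^{1/2}\le\frac8{\sqrt\eta}.$$
This bound does not depend on $\epsilon$.

*Step 3: an imitation.* By inclusion–exclusion, $\mathbf 1_H$ is a signed sum of at most $2^k$ tests. Hence every test $F$ satisfies
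$$\Big|\int(W-v)\mathbf 1_HF\Big|\le2^{1/\delta}\beta/s.$$
For small $\epsilon$, Lemma C.2 applies to $W\mathbf 1_H$ and $v\mathbf 1_H$. It gives a subpolicy $\widetilde W\le|v|$ satisfying condition 2.

*Step 4: its cost.* We have $\sqrt{\log_+(ey)}\le2y$ for $y\ge0$. Therefore, where $\rho>0$,
$$\sqrt{\log_+(|v|/n)}\le\sqrt{\log_+(\rho/e)}+\frac{2|v|}{n\rho}.$$
Also $\rho\log_+(\rho/e)\le\phi(\rho)$. Eventually $N\ge n$, and Cauchy–Schwarz gives
$$\Gamma_\delta(N)\le\int|v|\sqrt{\log_+(|v|/n)}\le\beta\sqrt K+2\beta^2.$$
This proves (9).

### C.4 Upper bound

Fix $\epsilon\in(0,1)$ and $0<\eta<\min\{1,\lambda\}$, and now put $N=e^{(\lambda-\eta)d}$. Take $\delta$ from Lemma C.1 with parameters $\eta\epsilon$ and $\eta/2$, and decrease it so that $\delta\le\eta\epsilon$. We show that eventually
$$2\epsilon\sqrt{K^*/d}\le\frac S{\sqrt{1-\eta}},\qquad S:=\frac{\Gamma_\delta(N)}{\sqrt d}+2\eta.\tag{10}$$

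Choose an admissible $(H,\widetilde W)$ of cost at most $\Gamma_\delta(N)+\eta\sqrt d$. Apply Lemma C.1 to $W\mathbf 1_{H^c}$, and put $v=v_0+\widetilde W$. Then $\|W-v\|_*\le2\eta\epsilon$ and $\int v_0^2=o(n)$. Define
$$c=\eta+\sqrt{\frac{\log_+(\widetilde W/n)}d},\qquad t=\frac S{4(1-\eta)\epsilon^2},\qquad\iota=\frac{t\widetilde W}c,\qquad\rho=1-\frac{\iota_\xi[1]}n+\frac\iota n.$$
The number $t$ is bounded along the sequence, and $\iota_\xi[1]\le t/\eta$. So eventually $\rho\ge\max\{1/2,\iota/n\}$ and $\int\widetilde Wc\le S$.

It follows that $\frac1n\int\widetilde W^2/\rho\le S/t=4(1-\eta)\epsilon^2$ and $\frac1n\int v_0^2/\rho=o(1)$. The risk of (2) is thus at most
$$\eta^2\epsilon^2+(1-\eta)\epsilon^2+o(1)\le\epsilon^2.$$

Since $\rho\le1+\iota/n$, the movement is eventually at most
$$\int\iota\big(1+\log(1+\iota/n)\big)\le\int\iota\big(\log_+(\widetilde W/n)+1+\log(1+t/\eta)\big)\le d\int\iota c^2\le tdS.$$
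This proves (10).

To finish, divide (9) by $\sqrt d$ and take $\limsup$ along the sequence. Let $\epsilon\to0$, and then $s,\delta\to0$. This gives the lower bound $\gamma(\lambda+\eta)$ for the iterated limit of $2\epsilon\sqrt{K^*/d}$. For every $\epsilon$, (10) gives the upper bound $(\gamma(\lambda-\eta)+2\eta)/\sqrt{1-\eta}$. Letting $\eta\to0$ proves (4). Both (9) and (10) hold for all late terms of the sequence, so the $\liminf$ version follows in the same way. ∎

## D PROOFS OF THE EXPLICIT FRONTIERS

**Lemma D.1.** *An $L$-smooth optimizer satisfies $\|W-\bar W\|_*\le L$. If $\bar q(A)\le b$ with $0<b<1$, it also satisfies*
$$\mathbb E_\xi\,q_\xi(A)^2\le\bar q(A)\,\max\Big\{\sqrt b,\ \frac{4L^2}{\log(1/b)}\Big\}.$$

*Proof.* For bounded scalar $h$, Cauchy–Schwarz gives
$$|W_\xi[h]-W_{\xi'}[h]|\le\tfrac L2|\xi-\xi'|\Big(\sqrt{W_\xi[h^2]}+\sqrt{W_{\xi'}[h^2]}\Big).$$
So $W_\xi[h]$ is Lipschitz, and $|\nabla W_\xi[h]|^2\le L^2W_\xi[h^2]$ almost everywhere. Summing the Gaussian Poincaré inequality over the coordinates of $u\in\mathcal U$ proves the first claim.

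For the second, let $f=q_\xi(A)$. By monotonicity of the bound, we may assume $\mathbb Ef=b$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality (Gross, 1975) give
$$\mathbb Ef^2\,\log\frac{\mathbb Ef^2}{b^2}\le\operatorname{Ent}(f^2)\le2\mathbb E|\nabla f|^2\le2L^2b.$$
Thus $y=\mathbb Ef^2/b$ satisfies $y\log(y/b)\le2L^2$. If $y>\sqrt b$, then $y\le4L^2/\log(1/b)$. ∎

### D.1 Proof of Theorem 3

Put $N=e^{\lambda d}$. By (7), the variables $\sqrt{\log_+W/d}$ and $\sqrt{\log_+\bar W/d}$ have bounded second moments under $Q$. They are therefore uniformly integrable.

**Upper bounds on $\Gamma_\delta$.** In case (a), take $H$ to be everything and $\widetilde W=\bar W$. This pair is eventually admissible by Lemma D.1. Its cost divided by $\sqrt d$ tends to $\mathbb E\sqrt{(\bar Z-\lambda)_+}$.

In case (b), fix $\eta>0$, and take $H=\{\bar W>Ne^{-\eta d}\}$ and $\widetilde W=W\mathbf 1_H$. Let $B$ be an $N$-block with cells $A_i$. The sets $A_i'=A_i\cap\{\bar W\le Ne^{-\eta d}\}$ have $\bar q(A_i')\le e^{-\eta d}$. By Lemma D.1,
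$$Q(B\setminus H)^2\le\sum_i\mathbb E_\xi\,q_\xi(A_i')^2\le\max\Big\{e^{-\eta d/2},\ \frac{4L^2}{\eta d}\Big\}\to0.\tag{11}$$
So the pair is eventually admissible. The $\limsup$ of its cost divided by $\sqrt d$ is at most $\mathbb E[\sqrt{(Z-\lambda)_+}\,\mathbf 1\{\bar Z\ge\lambda-\eta\}]$. Let $\eta\to0$.

**Lower bounds on $\Gamma_\delta$.** Let $(V,Z_V)$ be $(\bar W,\bar Z)$ in case (a) and $(W,Z)$ in case (b). Fix $\eta>0$. There are a constant $C$ and rectangles $E$, with $Q(E)\ge1-\eta$ eventually, such that $\mathbf 1_E\log V/(Cd)$ is a test. In case (a), take $E=\{|\log\bar W|\le Cd\}$. In case (b), take $E=\{|a|\le\sqrt C,\ |\varphi|\le\sqrt C\}$. Put
$$\Phi=\mathbf 1_E\,\mathbf 1\{\bar W>N\}\sqrt{\big(d^{-1}\log V-\lambda-\eta\big)_+}\ \le\ \sqrt C.$$
By polynomial approximation, $\Phi$ is uniformly within $\eta$ of a linear combination of tests. The absolute sum $C'$ of its coefficients is constant along the sequence.

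Let $(H,\widetilde W)$ be any admissible pair. The set $\{\bar W>N\}$ has baseline mass at most $1/N$, so it defines an $N$-block. The two conditions of Definition 1 therefore give
$$\int\widetilde W\Phi\ge\mathbb E_Q\Phi-\sqrt C\,\delta-C'\delta-2\eta.$$
Since $\int V=1$, the set $\{\widetilde W\le e^{-\eta d}V\}$ has $\widetilde W$-mass at most $e^{-\eta d}$. Outside this set, $\sqrt{\log_+(\widetilde W/N)/d}\ge\Phi$. Hence
$$\lim_{\delta\downarrow0}\liminf_{d\to\infty}\frac{\Gamma_\delta(N)}{\sqrt d}\ge\liminf_{d\to\infty}\mathbb E_Q\Phi-2\eta\ge\mathbb E\Big[\sqrt{(Z_V-\lambda-\eta)_+}\,\mathbf 1\{\bar Z>\lambda\}\Big]-\sqrt\eta-2\eta.$$
The last step uses the portmanteau theorem, together with Cauchy–Schwarz and (7) on $E^c$. Let $\eta\to0$.

The bounds match for every $\lambda$ in case (a), and for every $\lambda$ that is not an atom of $\bar Z$ in case (b). At these points the resulting formula is continuous, and so is the monotone function $\gamma$. Both versions of Theorem 2 now give (a) and (b).

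**Part (c).** Choose $\lambda'$ and $\eta>0$ with $\operatorname{ess\,sup}\bar Z<\lambda'-\eta$ and $\lambda'+\eta<\lambda$. Use (11), which does not need log-linearity, with $N=e^{\lambda'd}$. Now $Q(H)\to0$, so the largest $Q$-mass of an $N$-block tends to zero. For any fixed $a\in(0,1)$, Lemma C.1 with $U=W$ eventually gives $\|W-v_0\|_*\le a$ and $\int v_0^2=o(n)$. Theorem 1 with $\rho\equiv1$ shows that $\mathcal R(n,0)\to0$. ∎

### D.2 Proof of Corollary 2

At step $j$, let $z_j\in\mathbb R^G$ collect the score noises $x_0^{(i)}-\theta_0$. Let $\Pi$ be the centering projection. The advantage vector is $\sqrt G\,\Pi z_j/|\Pi z_j|$, so $\theta_0$ increases by $\alpha|\Pi z_j|/\sqrt G$. Given all score noises, the other increments are independent $N(0,\alpha^2/G)$ variables. The final parameter thus has the law of
$$\theta=\Big(\frac\alpha{\sqrt G}\sum_{j=1}^J|\Pi z_j|,\ \sigma\zeta\Big),\qquad\zeta\sim N(0,I_p)\text{ independent of }(z_j).$$

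The risk $\mathcal R$ depends only on the law of $\theta$. Indeed, an auditor given $\theta$ can privately resample the rest of the seed, and by convexity this does not increase its movement. We may therefore take $\xi=((z_j),\zeta)$. The map $\xi\mapsto\theta$ is $\sigma$-Lipschitz, and
$$\big\|\sqrt{W_\theta}-\sqrt{W_{\theta'}}\big\|_{L^2(\mu)}^2=2-2e^{-|\theta-\theta'|^2/8}\le\tfrac14|\theta-\theta'|^2.$$
So the optimizer is $\sigma$-smooth.

Since $\mathbb E|\theta|^2=2d$, the Poincaré inequality gives $|\theta|=\sqrt{2d}+O_P(1)$. Given $\theta$, the law of $\log W$ under $Q$ is $N(|\theta|^2/2,|\theta|^2)$. Hence $Z=1$.

The coordinates of $\theta$ are independent, so $\log(W/\bar W)$ is a sum over coordinates. The term for coordinate $0$ has mean at most $\operatorname{Var}(\theta_0)/2\le\sigma^2/2$, and its negative part has mean at most one. It is thus $O_P(1)$. The other $p$ terms are iid, with mean $\frac12\log(1+\sigma^2)$ and variance $\sigma^2/(1+\sigma^2)$. Since $\sigma^2p\le2d$,
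$$\log\bar W=d-\tfrac p2\log(1+\sigma^2)+O_P(\sqrt d).$$

If $\sigma_0=0$, then $\bar Z=1-\omega$, and Theorem 3(a) applies. If $\sigma_0>0$, then $\bar Z=\lambda_c$ and $p=O(d)$. In that case
$$\log W=d\,\Big\langle\Big(\frac\theta{\sqrt d},\,-\frac{|\theta|^2}{2d}\Big),\ \Big(\frac x{\sqrt d},\,1\Big)\Big\rangle,\qquad\mathbb E_Q|x|^2=2d+p+1=O(d).$$
The sequence is therefore boundedly log-linear, and Theorem 3(b) and (c) apply. ∎
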